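\documentclass[reqno]{amsart}
\usepackage{amssymb}
\usepackage{hyperref}

\def\R{{\mathbb{R}}}
\newcommand{\vKP}{v_{\min}{\bf (KP)}}
\newcommand{\vOP}{v_{\min}{\bf (OP)}}
\newcommand{\vDP}{v_{\max}{\bf (DP)}}
\newcommand{\wt}{\widetilde}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\supp}{supp}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title[The size of the duality gap]{The exact size of the Monge--Kantorovich duality gap for Baire measures in completely regular Hausdorff spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}


\begin{abstract}
Given a Baire probability measure $\mu$ on a completely regular Hausdorff space $X$, we compute the largest duality gap, for continuous potentials, that a second marginal and a continuous cost with values in $[0,1]$ can produce. It is the inner measure of the Stone--\v{C}ech remainder of $X$ for tight second marginals, its outer measure for $\tau$-additive ones and, when $\mu$ is $\tau$-additive, the measure of its closure for separable ones. For each pair of separable marginals on metric spaces, we prove that three properties are equivalent: duality for all bounded continuous costs, existence of optimal plans for all these costs, and countable additivity of all finitely additive plans.
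\end{abstract}
\maketitle

\tableofcontents

\section{Introduction}

Let $\mu$ and $\nu$ be Baire probability measures on completely regular Hausdorff spaces $X$ and $Y$, and let $c\in C_b(X\times Y)$. We write $m(f)$ for $\int f\,dm$, and $\phi\oplus\psi$ for the function $(x,y)\mapsto\phi(x)+\psi(y)$. The primal and dual problems of Kantorovich are
\begin{align*}
{\bf (KP)}\qquad \vKP&:=\inf\{\pi(c):\pi\in\Pi_\sigma(\mu,\nu)\},\\
{\bf (DP)}\qquad \vDP&:=\sup\{\mu(\phi)+\nu(\psi):\phi\in C_b(X),\ \psi\in C_b(Y),\ \phi\oplus\psi\le c\}.
\end{align*}
Here $\Pi_\sigma(\mu,\nu)$ is the set of countably additive Baire probability measures on $X\times Y$ with marginals $\mu$ and $\nu$, and $\inf\emptyset=+\infty$. If both marginals are tight, the two values agree and {\bf (KP)} has a solution; see H.~G. Kellerer \cite{Ke} and D.~A. Edwards \cite{Ed}.

To go beyond tight marginals, M. Bachir \cite{Ba} replaces $\Pi_\sigma(\mu,\nu)$ by the set $\Gamma(\mu,\nu)$ of finitely additive regular plans, and studies
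\[
{\bf (OP)}\qquad \vOP:=\min\{\gamma(c):\gamma\in\Gamma(\mu,\nu)\}.
\]
For separable marginals and costs that are equicontinuous in each variable (his property $(H)$), he proves that {\bf (DP)} has a solution and has the same value as {\bf (OP)} \cite[Corollary 2]{Ba}. He also shows that {\bf (OP)} is the classical problem for two Radon measures on perfectly normal spaces \cite[Theorem 3]{Ba}.

\paragraph{\bf The aim} We ask for which marginals the passage from {\bf (KP)} to {\bf (OP)} changes the value of the problem, and by how much. We measure the change by two numbers. The first is the largest duality gap,
\[
\Delta(\mu,\nu):=\sup\{\vKP-\vDP : c\in C(X\times Y,[0,1])\}.
\]
The second, $\Theta(\mu,\nu)$, is the supremum of the masses of the purely finitely additive parts of the plans in $\Gamma(\mu,\nu)$. Let $\wt\mu$ be the Radon measure that $\mu$ induces on the Stone--\v{C}ech compactification $\beta X$, and let $R_X:=\beta X\setminus X$. Our results are the following.

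$1.$ For fixed $\mu$, we find the largest value of $\Theta(\mu,\nu)$ over each of the usual classes of measures $\nu$ (Theorem \ref{main}):
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|l|l}
class of $\nu$ & largest value & it is zero if and only if $\mu$ is\\ \hline
tight & inner measure $\wt\mu_*(R_X)$ & $\tau$-additive\\
$\tau$-additive & outer measure $\wt\mu^*(R_X)$ & tight\\
separable, or all & $\wt\mu(\overline{R_X})$ & tight and carried by the\\
 & & locally compact part of $X$
\end{tabular}
\end{center}
The same formulas hold for $\Delta$. In the last line the formula for $\Delta$ is proved for $\tau$-additive $\mu$, while the criterion for its vanishing holds for all $\mu$. Theorem \ref{polish} gives a fourth formula, for measures $\nu$ on Polish spaces.

$2.$ If $\mu$ is a separable measure on a metric space, then $\Delta(\mu,\nu)=\Theta(\mu,\nu)$ for every single $\nu$ (Theorem \ref{metric}). Thus the absence of duality gaps forces the existence of optimal plans. The converse holds when $Y$ is metric too (Theorem \ref{equiv}). Neither metrizability assumption can be dropped.

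$3.$ On the Sorgenfrey line, the guiding example of \cite{Ba}, both numbers equal the smaller of the masses of the atomless parts of $\mu$ and $\nu$ (Example \ref{sorg}).

\paragraph{\bf The approach and its relation to earlier work} The closest results that we know concern abstract probability spaces and integrable potentials. There, a finitely additive plan with one perfect marginal is countably additive on the algebra of rectangles. This goes back to Marczewski and Ryll-Nardzewski \cite{MR}, and Pachl \cite{Pa} proved a converse. Ramachandran and R\"uschendorf deduced duality when one marginal is perfect \cite{RR1}, and characterized perfectness by a strengthened form of duality \cite{RR2}. Rigo studied finitely additive transport in that setting \cite{Ri2}. He also proved that bounded continuous costs on separable metric spaces never have a gap if integrable potentials are allowed \cite[Theorem 7]{Ri1}. With the continuous potentials of {\bf (DP)} the answer is different: even among separable metric spaces, duality against all second marginals is equivalent to tightness (Corollary \ref{tightmetric}). We have not found necessary conditions of this kind, or formulas for the gap, in the literature.

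Our upper bounds are compactness arguments in the spirit of \cite{MR}. The main work lies in the lower bounds. For Theorem \ref{main} we attach to $X$ one test space and one cost, which serve for every $\mu$ and for all three lines of the table. The space is built on a variant of the Tychonoff plank. The role of local compactness in the last line has a precedent in the theory of the Hewitt realcompactification of a product \cite{CN,Hu,Oh}. In Theorem \ref{metric} the spaces are given, and we construct a cost which is cheap only on a set that countably additive plans barely charge.

Section \ref{S1} fixes the notation. Section \ref{S2} compares {\bf (OP)} with {\bf (KP)} and contains the upper bounds. The formulas are proved in Section \ref{S3}. Section \ref{S4} treats metric spaces and ends with examples.

\section{Reminders and definitions}\label{S1}

All spaces are completely regular and Hausdorff. The facts recalled without proof can be found in \cite{Va,Kn,Wh} and \cite[Chapter 7]{Bo}.

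\subsection{Classes of measures}\

{\bf 1. (Charges)} A charge on a space $Z$ is a positive linear functional $m$ on $C_b(Z)$. By Alexandroff's theorem, this is the same as a non-negative finitely additive regular set function on the algebra generated by the zero-sets. If $\wt f$ denotes the continuous extension of $f$ to $\beta Z$, there is a unique Radon measure $\wt m$ on $\beta Z$ with $\wt m(\wt f)=m(f)$ for all $f\in C_b(Z)$. Its inner and outer measures are $\wt m_*$ and $\wt m^*$.

{\bf 2. (Baire measures)} A charge $m$ is a countably additive Baire measure if and only if $m(f_n)\to0$ whenever $f_n\downarrow0$ pointwise. Equivalently, $\wt m$ vanishes on every zero-set of $\beta Z$ contained in $R_Z$.

{\bf 3. ($\tau$-additive and tight measures)} A Baire measure $m$ is $\tau$-additive if $m(F_\alpha)\to0$ for every net of zero-sets $F_\alpha\downarrow\emptyset$. It is tight if it extends to a Radon measure. These properties are equivalent to $\wt m_*(R_Z)=0$ and to $\wt m^*(R_Z)=0$, respectively. A charge dominated by a Baire measure, or by a $\tau$-additive one, is of the same kind. A $\tau$-additive Baire measure has a unique $\tau$-additive Borel extension. For this extension, the integral of a non-negative lower semicontinuous function is the supremum of the integrals of its bounded continuous minorants.

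{\bf 4. (Separable measures)} A Baire measure is separable if each bounded continuous pseudometric $d$ admits a $d$-separable zero-set of full measure. The tight, $\tau$-additive, separable and arbitrary Baire probability measures form the classes
\[
\mathcal P_t(Z)\subseteq\mathcal P_\tau(Z)\subseteq\mathcal P_s(Z)\subseteq\mathcal P_\sigma(Z).
\]
If $Z$ is metrizable, then $\mathcal P_\tau(Z)=\mathcal P_s(Z)$ consists of the measures carried by a closed separable set.

{\bf 5. (Traces)} Let $m$ be a Radon measure on $E$, let $A\subseteq E$, and let $H\supseteq A$ be a hull of $A$, that is, a Borel set with $m(H)=m^*(A)$. The formula $\lambda(B\cap A):=m(B\cap H)$ defines a Borel measure on $A$, the trace of $m$. Its image in $E$ is $m|_H$. It is $\tau$-additive, because a directed family of open subsets of $A$ lifts to the directed family of the largest open subsets of $E$ with these traces.

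\subsection{Finitely additive plans}

From now on $\mu\in\mathcal P_\sigma(X)$ and $\nu\in\mathcal P_\sigma(Y)$. The set $\Gamma(\mu,\nu)$ consists of the charges $\gamma$ on $X\times Y$ such that $\gamma(\phi\oplus\psi)=\mu(\phi)+\nu(\psi)$ for all $\phi\in C_b(X)$ and $\psi\in C_b(Y)$. It is weak$^*$ compact, and $\Pi_\sigma(\mu,\nu)=\Gamma(\mu,\nu)\cap\mathcal P_\sigma(X\times Y)$. For $g\in C_b(X\times Y)$ put
\[
p(g):=\inf\{\mu(\phi)+\nu(\psi):\phi\in C_b(X),\ \psi\in C_b(Y),\ \phi\oplus\psi\ge g\}.
\]
The next statement is a standard use of the Hahn--Banach theorem (compare \cite[Theorem 3]{Ri2}).

\begin{proposition}\label{HB}
We have $p(g)=\max\{\gamma(g):\gamma\in\Gamma(\mu,\nu)\}$. Hence $\vDP=\vOP$ for every $c\in C_b(X\times Y)$.
\end{proposition}

\begin{proof}
The functional $p$ is sublinear and $\inf g\le p(g)\le\sup g$. A linear functional $\gamma\le p$ is positive, since $p(g)\le0$ for $g\le0$. Testing it on $\pm(\phi\oplus\psi)$ shows that it belongs to $\Gamma(\mu,\nu)$. Conversely, every element of $\Gamma(\mu,\nu)$ is dominated by $p$. The Hahn--Banach theorem gives the formula, and $\vDP=-p(-c)$.
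\end{proof}

\begin{definition}
For $\gamma\in\Gamma(\mu,\nu)$, let $e(\gamma)$ be the supremum of $\wt\gamma(C)$ over the zero-sets $C$ of $\beta(X\times Y)$ contained in $R_{X\times Y}$. We set
\[
\Theta(\mu,\nu):=\sup\{e(\gamma):\gamma\in\Gamma(\mu,\nu)\}.
\]
\end{definition}

Thus $\Theta(\mu,\nu)=0$ if and only if $\Gamma(\mu,\nu)=\Pi_\sigma(\mu,\nu)$. Choose a countable union $N$ of such zero-sets with $\wt\gamma(N)=e(\gamma)$. Restricting $\wt\gamma$ to the complement of $N$ and to $N$ gives the decomposition of Yosida--Hewitt type
\begin{equation}\label{YH}
\gamma=\gamma'+\gamma'',\qquad \gamma'\text{ a Baire measure},\qquad \gamma''(1)=e(\gamma).
\end{equation}

Whenever a continuous function $f:X\times Y\to[0,\infty)$ is given, we write
\[
u_n:=\min\{1,(f-n)^+\},\qquad n\ge1.
\]
The functions $\wt u_n$ decrease to the indicator of the zero-set of the extension of $1/(1+f)$. The zero-sets obtained in this way are exactly those contained in $R_{X\times Y}$. Therefore
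\begin{equation}\label{eun}
e(\gamma)=\sup_f\ \lim_{n\to\infty}\gamma(u_n).
\end{equation}

\section{Comparison between {\bf (OP)} and {\bf (KP)}}\label{S2}

We begin with a well-known construction of product measures.

\begin{lemma}\label{prod}
Let $\mu'$ and $\nu'$ be non-negative Baire measures on $X$ and $Y$ with the same finite mass. If one of them is $\tau$-additive, they are the marginals of a non-negative Baire measure on $X\times Y$.
\end{lemma}

\begin{proof}
We may suppose that $\mu'$ is $\tau$-additive and that both masses are $1$. Fix $g\in C_b(X\times Y)$, $y_0\in Y$ and $\eps>0$. Consider the cozero sets $U\subseteq X$ for which $y_0$ has a neighbourhood $V$ with $|g(x,y)-g(x,y_0)|\le\eps$ on $U\times V$. They cover $X$ and are stable under finite unions, so one of them has measure greater than $1-\eps$. It follows that $y\mapsto\mu'(g(\cdot,y))$ is continuous. The formula
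\[
(\mu'\otimes\nu')(g):=\int_Y\int_X g\,d\mu'\,d\nu'
\]
therefore defines a charge with the required marginals. It is countably additive by monotone convergence.
\end{proof}

\begin{proposition}\label{DT}
If $\mu$ or $\nu$ is $\tau$-additive, then $\Delta(\mu,\nu)\le\Theta(\mu,\nu)$. For arbitrary marginals, $\Theta(\mu,\nu)=0$ implies that $\Delta(\mu,\nu)=0$ and that {\bf (KP)} has a solution for every $c\in C_b(X\times Y)$.
\end{proposition}

\begin{proof}
Let $0\le c\le1$, and decompose a solution $\gamma$ of {\bf (OP)} as in \eqref{YH}. The marginals of $\gamma''$ are dominated by $\mu$ and $\nu$. By Lemma \ref{prod} they are also the marginals of a Baire measure $\pi''$. Then $\gamma'+\pi''\in\Pi_\sigma(\mu,\nu)$, and its cost is at most $\gamma(c)+e(\gamma)=\vDP+e(\gamma)$. The second assertion follows from Proposition \ref{HB}.
\end{proof}

\begin{proposition}\label{upper}
Every $\gamma\in\Gamma(\mu,\nu)$ satisfies
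\begin{align}
e(\gamma)&\le\wt\gamma_*(R_{X\times Y})\le\wt\mu^*(R_X)+\wt\nu_*(R_Y),\label{up1}\\
e(\gamma)&\le\wt\mu(\overline{R_X}),\label{up2}
\end{align}
and the same inequalities with $(X,\mu)$ and $(Y,\nu)$ interchanged.
\end{proposition}

\begin{proof}
Let $q=(q_1,q_2):\beta(X\times Y)\to\beta X\times\beta Y$ extend the identity. The images of $\wt\gamma$ under $q_1$ and $q_2$ are $\wt\mu$ and $\wt\nu$, and $q(R_{X\times Y})$ is disjoint from $X\times Y$ \cite[Theorem 3.5.7]{En}. Let $C\subseteq R_{X\times Y}$ and $K\subseteq X$ be compact. Then $L:=q_2(C\cap q_1^{-1}(K))$ is a compact subset of $R_Y$, and $C\subseteq q_1^{-1}(\beta X\setminus K)\cup q_2^{-1}(L)$. So
\[
\wt\gamma(C)\le\wt\mu(\beta X\setminus K)+\wt\nu_*(R_Y).
\]
Taking the infimum over $K$ and the supremum over $C$ gives \eqref{up1}.

Now let $a\in C(\beta X,[0,1])$ have its support $K$ disjoint from $\overline{R_X}$, so that $K$ is a compact subset of $X$. Given $f$ as in \eqref{eun}, put $\psi_n(y):=\max_{x\in K}u_n(x,y)$, with $\psi_n=0$ if $K=\emptyset$. These functions are continuous and decrease to $0$. Since $u_n\le(1-a)\oplus\psi_n$, we get $\lim_n\gamma(u_n)\le1-\wt\mu(a)$. The supremum of $\wt\mu(a)$ over all such $a$ is $1-\wt\mu(\overline{R_X})$, which proves \eqref{up2}.
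\end{proof}

In particular, one of the two Radon marginals in the classical theorem can be replaced by a $\tau$-additive one.

\begin{corollary}\label{lsc}
Let $\mu\in\mathcal P_t(X)$ and $\nu\in\mathcal P_\tau(Y)$. Then every element of $\Gamma(\mu,\nu)$ is $\tau$-additive. If plans are identified with their $\tau$-additive Borel extensions, then for every lower semicontinuous $c:X\times Y\to[0,+\infty]$ the problem {\bf (KP)} has a solution and $\vKP=\vDP$.
\end{corollary}

\begin{proof}
The first assertion follows from \eqref{up1}. Let $v$ be the value of {\bf (DP)} for $c$. For bounded continuous $g\le c$, the compact sets $\{\gamma\in\Gamma(\mu,\nu):\gamma(g)\le v\}$ are nonempty by Proposition \ref{HB}, and they are directed downwards. A point $\gamma$ of their intersection satisfies $\int c\,d\gamma\le v$. The opposite inequality holds for all plans.
\end{proof}

\section{The gap between {\bf (DP)} and {\bf (KP)}}\label{S3}

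We now build the test space. Let $\omega_1$ be the first uncountable ordinal, and set
\begin{align*}
T&:=\bigl(\beta X\times[0,\omega_1)\bigr)\cup\bigl(R_X\times\{\omega_1\}\bigr)\subseteq\beta X\times[0,\omega_1],\\
B&:=\{(g,n):g\in C(\beta X,[0,1]),\ \max g=1,\ n=1,2,\dots\}.
\end{align*}
Let $\mathcal K$ be the compact Hausdorff space of nonempty closed subsets of $\beta X$, with the Vietoris topology. The sets $\{F\in\mathcal K:F\subseteq O\}$, with $O$ an open neighbourhood of $z$, form a base at the point $\{z\}$. On the disjoint union $Y_X:=T\sqcup B$ define
\begin{gather*}
s=(s_1,s_2,s_3):Y_X\to\mathcal K\times[0,\omega_1]\times[0,1],\\
s(z,\alpha):=(\{z\},\alpha,0),\qquad s(g,n):=(\supp g,\omega_1,1/n).
\end{gather*}
We give $Y_X$ the coarsest topology for which $s$ and the indicators of the points of $B$ are continuous. These maps separate points, so $Y_X$ is completely regular and Hausdorff. The points of $B$ are isolated, and $T=\{s_3=0\}$ is a zero-set which keeps its original topology. The test cost is
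\[
c_X(x,y):=1\quad\text{for }y\in T,\qquad c_X(x,(g,n)):=1-g(x)\quad\text{for }(g,n)\in B.
\]

\begin{lemma}\label{test}
The function $c_X:X\times Y_X\to[0,1]$ is continuous. If $\phi\in C_b(X)$ and $\psi\in C_b(Y_X)$ satisfy $\phi\oplus\psi\le c_X$, then
\begin{equation}\label{testineq}
\wt\phi\oplus\psi\le1\ \text{ on }\beta X\times Y_X,\qquad \wt\phi(z)+\psi(z,\omega_1)\le0\ \text{ for all }z\in R_X.
\end{equation}
\end{lemma}

\begin{proof}
Continuity is clear on the open sets $X\times B$ and $X\times\{s_2<\omega_1\}$. Let $x\in X$ and $z\in R_X$. Since $x\ne z$, they have disjoint open neighbourhoods $O'$ and $O$ in $\beta X$. Then $c_X=1$ on the neighbourhood $(O'\cap X)\times\{y:s_1(y)\subseteq O\}$ of $(x,(z,\omega_1))$.

The density of $X$ in $\beta X$ gives the first inequality. It also gives $\wt\phi(z)+\psi(g,n)\le1-g(z)$ for all $z\in\beta X$. Fix $z\in R_X$. For every open $O\ni z$ choose $g_O\in C(\beta X,[0,1])$ with $g_O(z)=1$ and $\supp g_O\subseteq O$. Then $\wt\phi(z)+\psi(g_O,n)\le0$, and the net $(g_O,n)$ converges to $(z,\omega_1)$.
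\end{proof}

In the main theorem, the maxima are taken over all spaces $Y$ and all measures $\nu$ of the indicated class.

\begin{theorem}\label{main}
Let $X$ be a completely regular Hausdorff space and $\mu\in\mathcal P_\sigma(X)$. Then:

$(i)$ $\displaystyle\max_{\nu\in\mathcal P_t(Y)}\Delta(\mu,\nu)=\max_{\nu\in\mathcal P_t(Y)}\Theta(\mu,\nu)=\wt\mu_*(R_X)$.

$(ii)$ $\displaystyle\max_{\nu\in\mathcal P_\tau(Y)}\Delta(\mu,\nu)=\max_{\nu\in\mathcal P_\tau(Y)}\Theta(\mu,\nu)=\wt\mu^*(R_X)$.

$(iii)$ $\displaystyle\max_{\nu\in\mathcal P_s(Y)}\Theta(\mu,\nu)=\max_{\nu\in\mathcal P_\sigma(Y)}\Theta(\mu,\nu)=\wt\mu(\overline{R_X})$, and $\Delta(\mu,\nu)\ge\wt\mu(\overline{R_X})$ for some separable $\nu$. If $\mu$ is $\tau$-additive, both equalities also hold for $\Delta$.

In each case the lower bound is obtained with the space $Y_X$ and the cost $c_X$.
\end{theorem}

\begin{proof}
All the upper bounds follow from Propositions \ref{DT} and \ref{upper}. Let $r$ be the right-hand side in the case under consideration. We shall find a measure $\nu$ of the required class on $Y_X$ such that
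\begin{equation}\label{goal}
\nu(T)=1\qquad\text{and}\qquad\vDP\le1-r\quad\text{for the cost }c_X.
\end{equation}
This is enough. Indeed, a Baire measure on $X\times Y_X$ whose second marginal is at most $\nu$ is carried by the zero-set $X\times T$, where $c_X=1$. So $\vKP\ge1$ and $\Delta(\mu,\nu)\ge r$. Moreover, if $\gamma$ solves {\bf (OP)}, then by \eqref{YH} and Proposition \ref{HB},
\[
1-e(\gamma)=\gamma'(1)=\gamma'(c_X)\le\gamma(c_X)\le1-r,
\]
so that $\Theta(\mu,\nu)\ge r$.

\emph{Cases $(i)$ and $(ii)$.} In case $(i)$, take a $\sigma$-compact set $H\subseteq R_X$ with $\wt\mu(H)=r$, and let $\lambda$ be the Radon measure $\wt\mu|_H$ on $R_X$. In case $(ii)$, take a hull $H$ of $R_X$, and let $\lambda$ be the trace of $\wt\mu$ on $R_X$. In both cases $\lambda$ has mass $r$ and its image in $\beta X$ is $\wt\mu|_H$. Define
\[
\nu(\psi):=\int_{R_X}\psi(z,\omega_1)\,d\lambda(z)+\int_{\beta X\setminus H}\psi(z,0)\,d\wt\mu(z).
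\]
This probability measure is carried by $T$. It is tight in case $(i)$ and $\tau$-additive in case $(ii)$. If $\phi\oplus\psi\le c_X$, then \eqref{testineq} gives
\[
\mu(\phi)+\nu(\psi)=\int_{R_X}\bigl(\wt\phi+\psi(\cdot,\omega_1)\bigr)d\lambda+\int_{\beta X\setminus H}\bigl(\wt\phi+\psi(\cdot,0)\bigr)d\wt\mu\le1-r.
\]

\emph{Case $(iii)$.} Let $\psi\in C_b(Y_X)$. Since $\beta X$ is compact, $\alpha\mapsto\psi(\cdot,\alpha)$ is a continuous map from $[0,\omega_1)$ to the Banach space $C(\beta X)$. Every continuous map from $[0,\omega_1)$ to a metric space is eventually constant. Let $\psi_\infty\in C(\beta X)$ be the eventual value, and define a charge of mass $1$ by
\[
\nu(\psi):=\wt\mu(\psi_\infty).
\]
For a sequence $(\psi_n)$, a single $\alpha<\omega_1$ satisfies $(\psi_n)_\infty=\psi_n(\cdot,\alpha)$ for all $n$. Hence $\nu$ is countably additive.

Every zero-set containing $T_0:=\beta X\times[0,\omega_1)$ has $\nu$-measure $1$. In particular $\nu(T)=1$. If $d$ is a bounded continuous pseudometric on $Y_X$, the countably compact set $T_0$ is totally bounded for $d$. So $\{y:d(y,T_0)=0\}$ is a $d$-separable zero-set of measure $1$, and $\nu$ is separable.

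For $z\in R_X$ the whole segment $\{z\}\times[0,\omega_1]$ lies in $T$, and so $\psi_\infty(z)=\psi(z,\omega_1)$. Suppose that $\phi\oplus\psi\le c_X$. By \eqref{testineq}, the continuous function $\wt\phi+\psi_\infty$ is at most $1$ on $\beta X$. It is at most $0$ on $R_X$, and hence on $\overline{R_X}$. Integrating it against $\wt\mu$ gives \eqref{goal}.
\end{proof}

\begin{corollary}\label{char}
Let $\mu\in\mathcal P_\sigma(X)$. The duality $\vKP=\vDP$ holds for all spaces $Y$, all $c\in C_b(X\times Y)$ and

$(i)$ all tight $\nu$, if and only if $\mu$ is $\tau$-additive;

$(ii)$ all $\tau$-additive $\nu$, if and only if $\mu$ is tight;

$(iii)$ all separable $\nu$ (equivalently, all Baire $\nu$), if and only if $\mu$ extends to a Radon measure for which almost every point has a compact neighbourhood.

In each case, it is equivalent to require $\Gamma(\mu,\nu)=\Pi_\sigma(\mu,\nu)$ for all $\nu$ in the class.
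\end{corollary}

\begin{proof}
After rescaling the cost, duality for all $c\in C_b(X\times Y)$ means $\Delta(\mu,\nu)=0$. The set $X\cap\overline{R_X}$ consists of the points of $X$ without a compact neighbourhood. Now apply Theorem \ref{main} and the second assertion of Proposition \ref{DT}.
\end{proof}

\begin{remark}\label{banach}
Let $\mu$ be any Radon probability measure on a Banach space. In finite dimension there is no gap against any Baire marginal. In infinite dimension there are a separable marginal and a continuous cost with values in $[0,1]$ such that $\vKP=1$ and $\vDP=0$.
\end{remark}

\begin{remark}
If $\mu$ is not $\tau$-additive, we do not determine the exact supremum of $\Delta$ in Theorem \ref{main}$(iii)$. Lemma \ref{prod} is then unavailable, and our arguments do not even show that $\Pi_\sigma(\mu,\nu)$ is nonempty.
\end{remark}

Restricting the second marginal to Polish spaces leads to a fourth quantity. Put
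\[
\kappa(\mu):=\sup\ \lim_{n\to\infty}\wt\mu(\cl_{\beta X}U_n),
\]
where the supremum is over the decreasing sequences of cozero sets $U_n\subseteq X$ with $\bigcap_n\cl_XU_n=\emptyset$.

\begin{theorem}\label{polish}
Let $\mu\in\mathcal P_\sigma(X)$. The suprema of $\Delta(\mu,\nu)$ and of $\Theta(\mu,\nu)$ over all Borel probability measures $\nu$ on Polish spaces both equal $\kappa(\mu)$.
\end{theorem}

\begin{proof}
Let $(Y,d)$ be Polish. Then $\nu$ is tight, so $\Delta\le\Theta$. Take $\gamma$ and $f$ as in \eqref{eun}, and a nonempty compact set $L\subseteq Y$. Put $b_n:=(1-n\,d(\cdot,L))^+$ and
\[
U_n:=\{x\in X: f(x,y)>n\text{ for some $y$ with }b_n(y)>0\}.
\]
These sets decrease. They are cozero sets, because $y$ can be restricted to a countable dense set. By compactness of $L$, each $x$ has a neighbourhood $W$ such that $f$ is bounded on $W\times\{b_k>0\}$ for some $k$. Hence $\bigcap_n\cl_XU_n=\emptyset$. If $a\in C(\beta X,[0,1])$ equals $1$ on $U_n$, then $u_n\le a\oplus(1-b_n)$. It follows that
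\[
\gamma(u_n)\le\wt\mu(\cl_{\beta X}U_n)+1-\nu(L),
\]
and therefore $\Theta(\mu,\nu)\le\kappa(\mu)$.

Conversely, let $U_n=\{g_n>0\}$ be as in the definition of $\kappa(\mu)$, with $g_n\ge0$ continuous. Let $(e_k)$ be the usual basis of $\ell^2$. Consider the closed set $Y:=\{0\}\cup\{e_k/n:k,n\ge1\}$, the measure $\nu:=\delta_0$ and the cost
\[
c(x,0):=1,\qquad c(x,e_k/n):=(1-kg_n(x))^+.
\]
This cost is continuous, since each $x$ has a neighbourhood that misses $U_n$ for large $n$. Clearly $\vKP=1$. Let $\phi\oplus\psi\le c$. If $x\in U_n$, then $c(x,e_k/n)=0$ for some $k$, so
\[
\phi(x)+\psi(0)\le\sup_k|\psi(e_k/n)-\psi(0)|.
\]
The right-hand side tends to $0$. Thus $\wt\phi+\psi(0)$ is at most $0$ on $\bigcap_n\cl_{\beta X}U_n$, and at most $1$ everywhere. So $\vDP\le1-\lim_n\wt\mu(\cl_{\beta X}U_n)$.
\end{proof}

For example, if $X$ is pseudocompact, one of the sets $U_n$ must be empty. Every Baire probability measure on such a space therefore satisfies duality against every Polish marginal. By Corollary \ref{char}, only the $\tau$-additive ones do so against every tight marginal.

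\section{The special case of metric spaces}\label{S4}

So far the second space was at our disposal. We now fix both marginals, and show that on a metric space all the purely finitely additive mass can be turned into a duality gap.

\begin{theorem}\label{metric}
Let $(X,d)$ be a metric space and $\mu\in\mathcal P_s(X)$. For every completely regular Hausdorff space $Y$ and every $\nu\in\mathcal P_\sigma(Y)$,
\[
\Delta(\mu,\nu)=\Theta(\mu,\nu).
\]
\end{theorem}

\begin{proof}
Proposition \ref{DT} gives $\Delta\le\Theta$. Fix $\gamma\in\Gamma(\mu,\nu)$, a continuous $f\ge0$ and $\eps>0$, and let $r:=\lim_n\gamma(u_n)$. We construct $g\in C(X\times Y,[0,1])$ such that
\begin{equation}\label{gg}
\pi(g)\le2\eps\ \text{ for all }\pi\in\Pi_\sigma(\mu,\nu),\qquad p(g)\ge r.
\end{equation}
The cost $1-g$ then has a gap of at least $r-2\eps$, and \eqref{eun} gives the theorem.

\emph{Step 1: a countable set of small measure.} Let $X_0$ be a closed separable set of full measure. Start with a countable dense subset of $X_0$. For each of its points that is not isolated in $X$, add a sequence of distinct points of $X$ converging to it. From the resulting countable set remove finitely many points, so that the remaining set $S$ has $\mu(S)<\eps$. Let $I$ be the set of removed points that are isolated in $X$. Then $I$ is finite and clopen, and
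\[
X_0\subseteq I\cup\overline S.
\]
Choose an open set $G\supseteq S$ with $\mu(G)<\eps$. We have $\gamma(1_{I\times Y}u_n)\le\sum_{x\in I}\nu(u_n(x,\cdot))\to0$. So we may replace $f$ by $0$ on $I\times Y$ without changing $r$, and we do so.

\emph{Step 2: the function $g$.} For each $n$, choose open balls $B'_{n,i}$ of radius $1/n$, $1\le i\le k_n$, whose union $O_n$ has $\mu(O_n)>1-1/n$. Let $B_{n,i}$ be the concentric open ball of radius $2/n$. Take a continuous $b_{n,i}$ with $1_{B'_{n,i}}\le b_{n,i}\le1_{B_{n,i}}$, and consider the cozero set
\[
V_{n,i}:=\{y\in Y:f(x,y)>n+1\text{ for some }x\in S\cap B_{n,i}\}.
\]
If finite sets $F^j$ increase to $S\cap B_{n,i}$, the continuous functions
\[
y\mapsto\min\Bigl\{1,\ j\sum_{x\in F^j}u_{n+1}(x,y)\Bigr\}
\]
increase to $1_{V_{n,i}}$. Taking $j$ large, we obtain a finite set $F_{n,i}\subseteq S\cap B_{n,i}$ and a continuous function $m_{n,i}$ with $0\le m_{n,i}\le1_{V_{n,i}}$ such that
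\begin{gather}
\nu(1_{V_{n,i}}-m_{n,i})\le\eps2^{-n}/k_n,\label{m1}\\
m_{n,i}(y)>0\ \Longrightarrow\ u_n(x',y)=1\text{ for some }x'\in F_{n,i}.\label{m2}
\end{gather}
Let $h_n:X\to[0,1]$ be continuous, equal to $1$ on $\bigcup_iF_{n,i}$ and to $0$ outside $G$. Define
\[
g_n(x,y):=\max\Bigl\{h_n(x)u_n(x,y),\ \max_{i\le k_n}b_{n,i}(x)\bigl(1-m_{n,i}(y)\bigr)u_{n+1}(x,y)\Bigr\}
\]
and $g:=\sup_ng_n$. Since $0\le g_n\le u_n$ and $f$ is locally bounded, the supremum is locally finite. Hence $g$ is continuous.

\emph{Step 3: countably additive plans.} Suppose that $x\in X_0$ and $b_{n,i}(x)u_{n+1}(x,y)>0$. Then $f(x,y)>n+1$, so $x\notin I$. Thus $x\in\overline S\cap B_{n,i}$, and $y\in V_{n,i}$ by continuity of $f$. Consequently, on $X_0\times Y$,
\[
g(x,y)\le1_G(x)+\sum_{n,i}\bigl(1_{V_{n,i}}-m_{n,i}\bigr)(y).
\]
Every $\pi\in\Pi_\sigma(\mu,\nu)$ is carried by $X_0\times Y$. So \eqref{m1} gives $\pi(g)\le2\eps$.

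\emph{Step 4: potentials.} We claim that if $x\in O_n$ and $f(x,y)\ge n+2$, then $g(x',y)=1$ for some $x'$ with $d(x,x')<3/n$. Choose $i$ with $x\in B'_{n,i}$. If $m_{n,i}(y)=0$, take $x'=x$. Otherwise take the point $x'$ given by \eqref{m2}. This proves the claim.

Let $\phi\oplus\psi\ge g$. We must show that $\mu(\phi)+\nu(\psi)\ge r$. The bounded Lipschitz functions $x\mapsto\sup_{x'}\{\phi(x')-Ld(x,x')\}$ decrease to $\phi$ as $L\to\infty$. We may therefore assume that $\phi$ is $L$-Lipschitz. Choose a continuous $\chi_n$ with $0\le\chi_n\le1_{O_n}$ and $\mu(\chi_n)>1-1/n$. The claim and the inequality $\phi\oplus\psi\ge0$ give
\[
\phi(x)+\psi(y)+3L/n\ \ge\ \chi_n(x)u_{n+2}(x,y)\ \ge\ u_{n+2}(x,y)-(1-\chi_n(x))
\]
on $X\times Y$. Applying $\gamma$, we obtain $\mu(\phi)+\nu(\psi)\ge r-(3L+1)/n$ for all $n$. This proves \eqref{gg}.
\end{proof}

To relate this to the existence of optimal plans we need two lemmas. Recall from \cite{Ba} that $c$ has the property $(H)$ if both families $\{c(\cdot,y):y\in Y\}$ and $\{c(x,\cdot):x\in X\}$ are equicontinuous. The first lemma adapts the block approximation in \cite[Theorem 3]{Ri1}.

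\begin{lemma}\label{Hlem}
If $\mu$ is $\tau$-additive and $c$ is bounded and has the property $(H)$, then $\vKP=\vOP$.
\end{lemma}

\begin{proof}
Fix $\gamma\in\Gamma(\mu,\nu)$ and $\eps>0$. The pseudometric $d_c(x,x'):=\sup_y|c(x,y)-c(x',y)|$ is bounded and continuous. By $\tau$-additivity there are points $x_1,\dots,x_k$ such that the functions $h_i:=(\eps-d_c(\cdot,x_i))^+$ satisfy $\mu(\{\sum_ih_i>0\})>1-\eps$. Put $\rho_i:=h_i/(\delta+\sum_jh_j)$ and $\rho_0:=1-\sum_{i\ge1}\rho_i$, with $\delta>0$ so small that $\mu(\rho_0)<\eps$.

The charge $\gamma_i:g\mapsto\gamma(\rho_ig)$ has marginals $\rho_i\mu$ and some $\nu_i\le\nu$. Lemma \ref{prod} gives a Baire measure $\pi_i$ with the same marginals, and $\pi:=\sum_{i\ge0}\pi_i$ belongs to $\Pi_\sigma(\mu,\nu)$. For $i\ge1$, both $\gamma_i(c)$ and $\pi_i(c)$ differ from $\nu_i(c(x_i,\cdot))$ by at most $\mu(\rho_id_c(\cdot,x_i))\le\eps\mu(\rho_i)$. Hence $|\pi(c)-\gamma(c)|\le2\eps+2\eps\|c\|_\infty$.
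\end{proof}

\begin{lemma}[S. Simons \cite{Si}]\label{simons}
Let $(F_n)$ be a uniformly bounded sequence of real functions on a nonempty set $P$. Suppose that $\sum_n\lambda_nF_n$ attains its supremum on $P$ whenever $\lambda_n\ge0$ and $\sum_n\lambda_n=1$. Then
\[
\sup_P\,\limsup_nF_n\ \ge\ \inf\bigl\{\sup_PF:F\in\operatorname{conv}\{F_n:n\ge1\}\bigr\}.
\]
\end{lemma}

\begin{theorem}\label{equiv}
Let $X$ be a metric space, $\mu\in\mathcal P_s(X)$ and $\nu\in\mathcal P_\sigma(Y)$. Consider the following assertions.

$(i)$ $\Gamma(\mu,\nu)=\Pi_\sigma(\mu,\nu)$.

$(ii)$ $\vKP=\vDP$ for every $c\in C_b(X\times Y)$.

$(iii)$ {\bf (KP)} has a solution for every $c\in C_b(X\times Y)$.

Then $(i)\Longleftrightarrow(ii)\Longrightarrow(iii)$. If $Y$ is also a metric space, the three assertions are equivalent, and it suffices to require $(iii)$ for bounded uniformly continuous costs.
\end{theorem}

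\begin{proof}
The first part follows from Theorem \ref{metric} and Proposition \ref{DT}. Let $Y$ be metric, let $d$ be the sum metric on $X\times Y$, and assume $(iii)$ for bounded uniformly continuous costs. If $(i)$ fails, there are $\gamma$ and $f$ with $r:=\lim_n\gamma(u_n)>0$. The sets $A_n:=\{f\ge n\}$ are then nonempty. The Lipschitz functions $g_n:=(1-n\,d(\cdot,A_n))^+$ satisfy $g_n\ge u_n$, and they tend to $0$ pointwise because $f$ is locally bounded.

On $P:=\Pi_\sigma(\mu,\nu)$, which is nonempty by Lemma \ref{prod}, put $F_n(\pi):=\pi(g_n)$. By dominated convergence, $F_n\to0$ pointwise. Every infinite convex combination of the $g_n$ is bounded and uniformly continuous. Taking its negative as the cost, we see that the hypothesis of Lemma \ref{simons} holds. On the other hand, a finite convex combination $g$ of the $g_n$ has the property $(H)$. Lemma \ref{Hlem} therefore gives $\sup_{\pi\in P}\pi(g)\ge\gamma(g)\ge r$. By Lemma \ref{simons}, $0\ge r$, a contradiction.
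\end{proof}

So, on metric spaces, the optimal plan in \cite[Corollary 2]{Ba} can be chosen countably additive for all bounded costs with the property $(H)$ only when every plan is countably additive. We can also now characterize tightness without leaving the class of metric spaces.

\begin{corollary}\label{tightmetric}
Let $X$ be a metric space and $\mu\in\mathcal P_s(X)$. Then $\mu$ is tight if and only if the equivalent assertions of Theorem \ref{equiv} hold for every Borel probability measure $\nu$ on every separable metric space.
\end{corollary}

\begin{proof}
If $\mu$ is tight, apply Corollary \ref{lsc}. Suppose that it is not. Let $E$ be the closure, in the completion of $X$, of a separable set carrying $\mu$. Then $E$ is Polish, and $\mu$ induces a Radon measure $\widehat\mu$ on $E$. The set $Y:=E\setminus X$ has outer measure $r>0$. Let $H$ be a hull of $Y$, let $\lambda$ be the trace of $\widehat\mu$ on $Y$, and put $\nu:=\lambda/r$. The function $f(x,y):=1/d(x,y)$ is continuous on $X\times Y$.

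Let $\phi\oplus\psi\ge u_n$. As in Step 4 above we may take $\phi$ Lipschitz, and we extend it to the completion. Then $\phi(y)+\psi(y)\ge1$ for $y\in Y$, and $\phi+\nu(\psi)\ge0$ on $E$. Hence
\[
\mu(\phi)+\nu(\psi)=\int_Y(\phi+\psi)\,d\lambda+\int_{E\setminus H}\bigl(\phi+\nu(\psi)\bigr)d\widehat\mu\ge r.
\]
By Proposition \ref{HB}, the decreasing compact sets $\{\gamma\in\Gamma(\mu,\nu):\gamma(u_n)\ge r\}$ are nonempty. A point of their intersection shows that $\Theta(\mu,\nu)\ge r>0$.
\end{proof}

For a single pair of marginals, the assertions of Theorem \ref{equiv} do not force either of them to be tight. The construction below is of the kind used by Shortt \cite{Sh} for the marginal problem.

\begin{example}
There is a Bernstein set $X\subseteq[0,1]$ such that $\Theta(\mu,\nu)=0$ for all $\mu,\nu\in\mathcal P_\sigma(X)$. The trace of Lebesgue measure on $X$ is not tight, since the compact subsets of $X$ are countable.
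\end{example}

\begin{proof}
Call a subset of $[0,1]^2$ small if countably many horizontal and vertical lines cover it. From a compact set that is not small, delete all small relatively open subsets. What remains is nonempty and compact, and each of its nonempty open parts contains two points that differ in both coordinates. A Cantor scheme then gives $\mathfrak c$ points of the set, any two of which differ in both coordinates.

List the non-small compact sets as $(C_\alpha)_{\alpha<\mathfrak c}$ and the nonempty perfect subsets of $[0,1]$ as $(P_\alpha)_{\alpha<\mathfrak c}$. Recursively choose $(s_\alpha,t_\alpha)\in C_\alpha$ with $s_\alpha,t_\alpha\notin\{z_\eta:\eta<\alpha\}$, and then $z_\alpha\in P_\alpha\setminus\{s_\eta,t_\eta:\eta\le\alpha\}$. The set $X:=\{s_\alpha,t_\alpha:\alpha<\mathfrak c\}$ is a Bernstein set, because $P_\alpha\times P_\alpha$ is never small.

Let $\gamma\in\Gamma(\mu,\nu)$, and let $q:\beta(X\times X)\to[0,1]^2$ extend the identity. If $C\subseteq R_{X\times X}$ is compact, then $q(C)$ misses $X\times X$ and is therefore small. Both marginals of the image measure $q_\#\wt\gamma$ vanish on compact sets disjoint from $X$. So a vertical line over a point outside $X$ is null. Over a point of $X$, the section of $q(C)$ is a compact set disjoint from $X$, and this part of $q(C)$ is null too. The same holds for horizontal lines. Hence $\wt\gamma(C)=0$.
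\end{proof}

The implication $(iii)\Longrightarrow(ii)$ fails for general $Y$. Take $\mu=\delta_0$ on $\ell^2$ in Remark \ref{banach}: the set $\Pi_\sigma(\mu,\nu)$ is a singleton, and yet $\Delta(\mu,\nu)=1$. The next example shows that $(ii)\Longrightarrow(iii)$, and with it Theorem \ref{metric}, fails for general $X$.

\begin{example}
There are $\tau$-additive measures $\mu$ and $\nu$ with $\Delta(\mu,\nu)=0$, and a bounded continuous cost for which {\bf (KP)} has no solution.
\end{example}

\begin{proof}
Let $E$ be the Stone space of the Lebesgue measure algebra of $[0,1]$, with its Radon measure $m$. This measure has full support, and $C(E)=L^\infty(m)$. Let $\xi\in C(E)$ represent the identity function of $[0,1]$. For a Bernstein set $M\subseteq[0,1]$, put $X:=\xi^{-1}(M)$ and $Y:=E\setminus X$. Compact subsets of $X$ or of $Y$ have countable image under $\xi$, so they are null. Thus $X$ and $Y$ both have outer measure $1$. Let $\mu$ and $\nu$ be the traces of $m$. Every element of $L^\infty(\mu)$ or $L^\infty(\nu)$ has a bounded continuous representative.

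The cost $|\xi(x)-\xi(y)|$ is strictly positive on $X\times Y$. Divide $[0,1]$ into $n$ equal intervals $J_k$. The plan with density $n\sum_k1_{J_k}(\xi(x))1_{J_k}(\xi(y))$ with respect to $\mu\otimes\nu$ has cost at most $1/n$. So the value of {\bf (KP)} is $0$ and is not attained.

Now let $c\in C(X\times Y,[0,1])$. Let $P$ be the convex set of probability measures with a bounded continuous density with respect to $\mu\otimes\nu$. Note that $\inf_{\pi\in P}\pi(g)=\inf g$ for all $g\in C_b(X\times Y)$. Let $\pi\in P$ have marginals $a\mu$ and $b\nu$. Dividing $\pi$ by $\max(1,a(x))\max(1,b(y))$ brings its marginals below $\mu$ and $\nu$, and removes a mass of at most $\|1-a\|_1+\|1-b\|_1$. Completing the result by Lemma \ref{prod}, we get
\[
\vKP\le\pi(c)+\|1-a\|_1+\|1-b\|_1=\max_{\phi,\psi}\bigl\{\mu(\phi)+\nu(\psi)+\pi(c-\phi\oplus\psi)\bigr\},
\]
where $\phi$ and $\psi$ range over the weak$^*$ compact unit balls of $L^\infty(\mu)$ and $L^\infty(\nu)$. The expression in braces is affine in $\pi$, and affine and weak$^*$ continuous in $(\phi,\psi)$. By the minimax theorem \cite{Fan}, one pair $(\phi,\psi)$ works for all $\pi\in P$. With continuous representatives,
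\[
\vKP\le\mu(\phi)+\nu(\psi)+\inf(c-\phi\oplus\psi)\le\vDP.\qedhere
\]
\end{proof}

\paragraph{\bf An example on the Sorgenfrey line.} Let $\R_\ell$ be the real line with the topology generated by the intervals $[a,b)$. Its continuous functions are the right-continuous ones, and its Baire sets are the usual Borel sets. It is Lindel\"of, so all its Baire measures are $\tau$-additive. By \cite[Example 1]{Ba}, duality holds on $\R_\ell\times\R_\ell$ for bounded costs with the property $(H)$. For costs that are only continuous, it fails unless one marginal is purely atomic. The idea of approaching a diagonal from one side is familiar from \cite[Example 4.1]{BS} and \cite[Example 5]{Ri2}.

\begin{example}\label{sorg}
Let $\mu,\nu\in\mathcal P_\sigma(\R_\ell)$ have atomless parts $\mu_0$ and $\nu_0$. Then
\[
\Delta(\mu,\nu)=\Theta(\mu,\nu)=\min\{\mu_0(\R),\nu_0(\R)\}.
\]
\end{example}

\begin{proof}
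Let $r$ be the minimum. Since finite sets are compact, $\wt\mu^*(R_{\R_\ell})\le\mu_0(\R)$, and likewise for $\nu$. Propositions \ref{DT} and \ref{upper} give $\Delta\le\Theta\le r$.

Assume that $r>0$ and fix $\eps>0$. The distribution functions $F$ of $\mu_0$ and $G$ of $\nu_0$ are continuous and nondecreasing, so they are continuous from $\R_\ell$ to $\R_\ell$. For $0\le k<n$, choose
\[
s_{n,k}\in\Bigl(\frac{kr}n,\frac{(k+1)r}n\Bigr),\qquad t_{n,k}\in\Bigl(\frac{(n-k-1)r}n,\ r-s_{n,k}\Bigr),
\]
where $s_{n,k}$ is not an atom of the image measure $F_\#\mu$. Take $\delta_n>0$ so small that $s_{n,k}+t_{n,k}+2\delta_n\le r$ for all $k$, and that $\bigcup_k[s_{n,k},s_{n,k}+\delta_n)$ has $F_\#\mu$-measure at most $\eps2^{-n}$. Let
\[
W:=\bigcup_{n,k}\,[s_{n,k},s_{n,k}+\delta_n)\times[t_{n,k},t_{n,k}+\delta_n).
\]
The squares of level $n$ lie in the strip $\{r-r/n<s+t<r\}$, and the half-plane $\{s+t\ge r\}$ is open in $\R_\ell\times\R_\ell$. So the squares form a locally finite family, and $W$ is clopen. Hence the cost $c(x,y):=1-1_W(F(x),G(y))$ is continuous. By the choice of $\delta_n$, we have $\vKP\ge1-\eps$.

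For $0<s<r$, put $Q(s):=\max\{x:F(x)\le s\}$ and $Q'(s):=\max\{y:G(y)\le s\}$. These functions are nondecreasing and right-continuous, and $F(Q(s))=G(Q'(s))=s$. They map Lebesgue measure on $(0,r)$ to measures $\mu'\le\mu$ and $\nu'\le\nu$. Let $\phi\oplus\psi\le c$. The functions $\phi\circ Q$ and $\psi\circ Q'$ are bounded and right-continuous. So they have only countably many discontinuities, and they are Riemann integrable. Sum the inequalities
\[
\phi(Q(s_{n,k}))+\psi(Q'(t_{n,k}))\le0
\]
over $k$, multiply by $r/n$ and let $n\to\infty$. This gives $\mu'(\phi)+\nu'(\psi)\le0$. Since $\sup\phi+\sup\psi\le1$, the remaining parts $\mu-\mu'$ and $\nu-\nu'$ contribute at most $1-r$. Therefore $\vDP\le1-r$, and $\Delta(\mu,\nu)\ge r-\eps$.
\end{proof}

\end{document}
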